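\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Bel}[1]{\mathrm{Bel}(#1)}
\newcommand{\Mod}[1]{\llbracket #1\rrbracket}
\newcommand{\pl}[1]{\lVert #1\rVert}
\newcommand{\con}[2]{[\,#1\mid #2\,]}
\newcommand{\C}[2]{\textup{(C#1$^{#2}$)}}
\newcommand{\bb}{\bar\beta}

\title{Nested Contractionals and the Limits of the Postulates\\ for Iterated Belief Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sauerwald, Kern-Isberner and Beierle axiomatised iterated contraction by four postulates (C8)--(C11), which say how a contraction affects the acceptance of contractionals. We determine how far these postulates extend to nested contractionals, for finite propositional signatures and consistent belief sets. At depth three, (C10) contradicts inclusion, vacuity and success as soon as some epistemic state excludes eight worlds. For AGM contraction operators with a state that excludes at least seven worlds, we find all consistent combinations of depths. Exactly two are maximal. In the first, (C10) keeps depth one and the other postulates hold at every depth. In the second, (C8) holds at every depth, (C10) holds at depth two, and (C9) and (C11) keep depth one. They are realised by natural and by moderate contraction, respectively.
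\end{abstract}

\section{Introduction}

The postulates of Darwiche and Pearl \cite{DP} extend the AGM theory of belief change \cite{AGM} by describing which conditional beliefs survive a revision. Counterparts for contraction were given by Chopra, Ghose, Meyer and Wong \cite{CGMW} and by Konieczny and Pino P\'erez \cite{KPP}. Sauerwald, Kern-Isberner and Beierle \cite{SKB} showed that these counterparts are also principles about conditional beliefs. They used Bochman's \emph{contractionals} \cite{Bochman}: a state accepts $\con{\gamma}{\beta}$ if it would still believe $\gamma$ after giving up $\beta$. Their postulate (C10), for instance, says that giving up $\alpha$ preserves $\con{\gamma}{\beta}$ whenever $\neg\alpha\models\gamma$. The rationale is that allowing for $\neg\alpha$ is no reason to doubt a consequence of $\neg\alpha$.

This rationale applies equally to a belief that would survive two or three contractions. The corresponding conditional beliefs are \emph{nested} contractionals, and each of the postulates (C8)--(C11) of \cite{SKB} has a version for every nesting depth. For revision, such an extension is consistent, since lexicographic revision satisfies the Darwiche--Pearl postulates at all depths (Example~\ref{ex:lex}). We show that for contraction it is not, and we locate the boundary exactly.

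The closest earlier work strengthens (C8)--(C11) by further postulates about two consecutive contractions. Postulates of this kind characterise natural and moderate contraction \cite{RNO,SKB22}. Hild and Spohn \cite{HS} use longer sequences to axiomatise the contraction of ranking functions. For revision, nested conditionals were studied by Boutilier \cite{Boutilier}, and iterated versions of one-step postulates by Booth and Chandler \cite{BC18}. Our negative results are in the tradition of G\"ardenfors' triviality theorem \cite{Gardenfors} and of Booth and Chandler's triviality result for an extended Harper identity \cite{BC16}. They differ from both in that belief sets remain propositional and no revision operator is involved. To our knowledge, the consistency of the nested postulates has not been determined before.

Throughout, the signature is finite and belief sets are consistent. Our contributions are:
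\begin{itemize}
\item An impossibility theorem. If some state excludes at least eight worlds, then (C10) at depth three contradicts inclusion, vacuity and success (Theorem~\ref{thm:three}).
\item A classification of the consistent depths of (C8)--(C11), for AGM contraction operators with a state that excludes at least seven worlds (Theorem~\ref{thm:main}). A complete belief set over three variables meets this condition.
\item Two partial converses for operators that satisfy (C1)--(C11). At depth two, (C11) forces natural contraction on states without ties among excluded worlds. If the states are the total preorders, (C10) at depth two forces moderate contraction whenever the belief set and the input each have at least two models (Propositions~\ref{prop:rigidnat} and~\ref{prop:rigidmod}).
\item A lower bound for unbounded depth. Suppose there are $N$ worlds and a state with a complete belief set. Under inclusion, vacuity, success and recovery, inserting one contraction by a formula with a single countermodel can raise the final number of models from at most $2\lceil\sqrt N\rceil$ to $N$ (Proposition~\ref{prop:loss}).
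\end{itemize}

Section~\ref{sec:background} fixes notation and recalls the results that we use. Section~\ref{sec:nested} introduces the nested postulates. Section~\ref{sec:limits} proves the positive and the negative results and combines them into the classification. Section~\ref{sec:conclusion} concludes.

\section{Formal Background}\label{sec:background}

\subsection{Propositional Logic and Epistemic States}

Let $\mathcal L$ be the propositional language over a finite signature $\Sigma$, let $\Omega$ be its set of worlds, and let $\Mod{\alpha}$ be the set of models of $\alpha$. For a total preorder $\le$ on $\Omega$, its strict part is $<$, and $\min(A,\le)$ is the set of least elements of $A\subseteq\Omega$. Two sets of formulas are \emph{$\alpha$-equivalent}, written $X=_\alpha Y$, if they have the same models within $\Mod\alpha$ \cite{SKB}.

We consider an arbitrary set $\mathcal E$ of epistemic states. Each $\Psi\in\mathcal E$ has a consistent, deductively closed belief set $\Bel\Psi$, whose set of models is $\pl\Psi$. A world is \emph{plausible} in $\Psi$ if it lies in $\pl\Psi$. Otherwise $\Psi$ \emph{excludes} it. An \emph{operator} is a function $\div:\mathcal E\times\mathcal L\to\mathcal E$. A \emph{faithful assignment} gives each state $\Psi$ a total preorder $\le_\Psi$ on $\Omega$ whose lowest layer is $\pl\Psi$.

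\subsection{Iterated Contraction}

An \emph{AGM contraction operator} satisfies the following postulates \cite{CGMW}. The first four are called inclusion, vacuity, success and recovery.
\begin{description}\setlength{\itemsep}{0pt}
\item[\normalfont(C1)] $\Bel{\Psi\div\alpha}\subseteq\Bel\Psi$
\item[\normalfont(C2)] if $\alpha\notin\Bel\Psi$, then $\Bel\Psi\subseteq\Bel{\Psi\div\alpha}$
\item[\normalfont(C3)] if $\alpha\not\equiv\top$, then $\alpha\notin\Bel{\Psi\div\alpha}$
\item[\normalfont(C4)] $\Bel\Psi\subseteq Cn(\Bel{\Psi\div\alpha}\cup\{\alpha\})$
\item[\normalfont(C5)] if $\alpha\equiv\beta$, then $\Bel{\Psi\div\alpha}=\Bel{\Psi\div\beta}$
\item[\normalfont(C6)] $\Bel{\Psi\div\alpha}\cap\Bel{\Psi\div\beta}\subseteq\Bel{\Psi\div(\alpha\land\beta)}$
\item[\normalfont(C7)] if $\beta\notin\Bel{\Psi\div(\alpha\land\beta)}$, then $\Bel{\Psi\div(\alpha\land\beta)}\subseteq\Bel{\Psi\div\beta}$
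\end{description}
We call it an \emph{iterated contraction operator} if it also satisfies the postulates of \cite{SKB}:
\begin{description}\setlength{\itemsep}{0pt}
\item[\normalfont(C8)] if $\neg\alpha\models\beta$, then $\Bel{\Psi\div\alpha\div\beta}=_\alpha\Bel{\Psi\div\beta}$
\item[\normalfont(C9)] if $\alpha\models\beta$, then $\Bel{\Psi\div\alpha\div\beta}=_{\neg\beta}\Bel{\Psi\div\beta}$
\item[\normalfont(C10)] if $\neg\alpha\models\gamma$ and $\gamma\in\Bel{\Psi\div\beta}$, then $\gamma\in\Bel{\Psi\div\alpha\div\beta}$
\item[\normalfont(C11)] if $\alpha\models\gamma$ and $\gamma\in\Bel{\Psi\div\alpha\div\beta}$, then $\gamma\in\Bel{\Psi\div\beta}$
\end{description}
The only published result on which our proofs depend is the representation theorem for this class.

\begin{proposition}[\cite{KPP,SKB}]\label{prop:rep}
An operator satisfies \textup{(C1)--(C11)} if and only if there is a faithful assignment such that, for all $\Psi$ and $\alpha$,
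\begin{equation}\label{eq:rep}
\pl{\Psi\div\alpha}=\pl\Psi\cup\min(\Mod{\neg\alpha},\le_\Psi)
\end{equation}
and the following conditions hold:
\begin{description}\setlength{\itemsep}{0pt}
\item[\normalfont(CR8)] if $y,z\in\Mod\alpha$, then $y\le_\Psi z\Leftrightarrow y\le_{\Psi\div\alpha}z$
\item[\normalfont(CR9)] if $y,z\in\Mod{\neg\alpha}$, then $y\le_\Psi z\Leftrightarrow y\le_{\Psi\div\alpha}z$
\item[\normalfont(CR10)] if $y\in\Mod{\neg\alpha}$ and $z\in\Mod\alpha$, then $y<_\Psi z\Rightarrow y<_{\Psi\div\alpha}z$
\item[\normalfont(CR11)] if $y\in\Mod{\neg\alpha}$ and $z\in\Mod\alpha$, then $y\le_\Psi z\Rightarrow y\le_{\Psi\div\alpha}z$
\end{description}
\end{proposition}

Two standard examples \cite{NGO,RNO} take the total preorders on $\Omega$ as their states. In both, the lowest layer of $\Psi\div\alpha$ is given by \eqref{eq:rep}. \emph{Natural contraction} orders all remaining worlds as before. \emph{Moderate contraction}, also called priority contraction, puts the remaining countermodels of $\alpha$ strictly below the remaining models of $\alpha$, and keeps the old order within each of these two groups. Both satisfy (CR8)--(CR11).

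\subsection{Contractions in Terms of Countermodels}

We describe an input by its set of countermodels, which we call a \emph{request}. For each $A\subseteq\Omega$, choose a formula $\alpha$ with $\Mod{\neg\alpha}=A$, and write $\Psi A$ for $\Psi\div\alpha$. Our arguments apply to every such choice. A \emph{word} $s=S_1\cdots S_n$ is a finite sequence of requests, and $\Psi s$ is the result of applying them from left to right. A word \emph{avoids} a world if none of its requests contains that world. A request is \emph{vacuous} in $\Psi$ if it meets $\pl\Psi$. In this notation, (C1)--(C4) give:
\begin{description}\setlength{\itemsep}{0pt}
\item[\normalfont(B1)] $\pl\Psi\subseteq\pl{\Psi A}\subseteq\pl\Psi\cup A$
\item[\normalfont(B2)] if $A$ is vacuous in $\Psi$, then $\pl{\Psi A}=\pl\Psi$
\item[\normalfont(B3)] if $A\neq\emptyset$, then $A\cap\pl{\Psi A}\ne\emptyset$
\end{description}
In particular, $\pl{\Psi\{x\}}=\pl\Psi\cup\{x\}$. Recovery is equivalent to the second inclusion in (B1) and is not needed for the other statements. For an iterated contraction operator, \eqref{eq:rep} and faithfulness also yield
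\begin{equation}\label{eq:pair}
y<_\Psi z\quad\text{if and only if}\quad \Psi\{y,z\}\text{ excludes }z.
\end{equation}

\section{Nested Contractionals and Belief Change}\label{sec:nested}

We first state the nested postulates and then derive the form in which the proofs use them.

\subsection{Postulates for Nested Contractionals}

\begin{definition}[Nested Contractional]
For a sequence $\bb=\beta_1,\dots,\beta_n$ with $n\ge1$, let $\Psi\div\bb=\Psi\div\beta_1\div\cdots\div\beta_n$. The state $\Psi$ accepts the \emph{nested contractional} $\con\gamma\bb$ of depth $n$, written $\Psi\models\con\gamma\bb$, if $\gamma\in\Bel{\Psi\div\bb}$.
\end{definition}

Thus $\con{\gamma}{\beta_1,\beta_2}$ is the contractional with premise $\beta_1$ and conclusion $\con\gamma{\beta_2}$. Let $k\in\{1,2,\dots\}\cup\{\infty\}$. In the following postulates, $\bb$ ranges over the nonempty finite sequences of length at most $k$.
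\begin{description}
\item[\normalfont\C{8}{k}] if $\neg\alpha\models\beta_i$ for all $i$, then $\Bel{\Psi\div\alpha\div\bb}=_\alpha\Bel{\Psi\div\bb}$
\item[\normalfont\C{9}{k}] if $\alpha\models\beta_i$ for all $i$, then $\Bel{\Psi\div\alpha\div\bb}=_{\neg\beta_1}\Bel{\Psi\div\bb}$
\item[\normalfont\C{10}{k}] if $\neg\alpha\models\gamma$ and $\Psi\models\con\gamma\bb$, then $\Psi\div\alpha\models\con\gamma\bb$\\
\emph{Explanation:} Giving up $\alpha$ does not endanger a consequence of $\neg\alpha$ during the next $k$ contractions.
\item[\normalfont\C{11}{k}] if $\alpha\models\gamma$ and $\Psi\div\alpha\models\con\gamma\bb$, then $\Psi\models\con\gamma\bb$\\
\emph{Explanation:} Giving up $\alpha$ does not protect a consequence of $\alpha$ during the next $k$ contractions.
\end{description}
For $k=1$ these are (C8)--(C11), and each version implies those of smaller depth. Two belief sets are $\delta$-equivalent exactly if they contain the same formulas of the form $\delta\to\gamma$. Hence \C8k and \C9k can also be read as postulates about nested contractionals.

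The subscript in \C9k involves a choice. Our results remain true for the weaker postulate with subscript $\neg\beta_1\land\dots\land\neg\beta_n$, because the negative results use only that version. The subscript $\neg\beta_n$ would be unsuitable, as it fails at depth two whenever two excluded worlds $y,z$ are tied: the word $\{y\}\{y,z\}$ leaves $z$ excluded, whereas $\{y,z\}\{y\}\{y,z\}$ does not.

\begin{example}\label{ex:lex}
Lexicographic revision $*$ \cite{NPP} puts all models of its input below all countermodels and otherwise keeps the order. Given consistent $\beta_1,\dots,\beta_n$, start with $\Omega$ and intersect successively with $\Mod{\beta_n},\dots,\Mod{\beta_1}$, skipping any step that would give the empty set. Call the result $X$. Then $\pl{\Psi*\bb}=\min(X,\le_\Psi)$. The set $\pl{\Psi*\mu*\bb}$ is $\min(X\cap\Mod\mu,\le_\Psi)$ if $X$ meets $\Mod\mu$, and it is $\min(X,\le_\Psi)$ otherwise. So the two outcomes coincide if $\beta_n\models\mu$ or $\beta_n\models\neg\mu$. Moreover, $\Psi*\mu*\bb$ believes $\mu$ whenever $\Psi*\bb$ does not believe $\neg\mu$. Thus all four Darwiche--Pearl postulates hold with $\bb$ in place of the second input.
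\end{example}

\subsection{Inserting Requests}

A state believes $\gamma$ exactly if it excludes every countermodel of $\gamma$. Therefore \C{10}k and \C{11}k reduce to the case in which $\gamma$ has a single countermodel $z$. For $s=S_1\cdots S_n$ with $1\le n\le k$, the four postulates take the form shown in Figure~\ref{fig:postulates}.

\begin{figure}[t]
\centering
\begin{tabular}{lll}
\toprule
Postulate & Side condition & Requirement\\
\midrule
\C8k & $z\notin A$, and $S_i\cap A=\emptyset$ for all $i$ & $z\in\pl{\Psi s}\Leftrightarrow z\in\pl{\Psi As}$\\
\C9k & $z\in S_1$, and $S_i\subseteq A$ for all $i$ & $z\in\pl{\Psi s}\Leftrightarrow z\in\pl{\Psi As}$\\
\C{10}k & $z\notin A$ & $z\notin\pl{\Psi s}\Rightarrow z\notin\pl{\Psi As}$\\
\C{11}k & $z\in A$ & $z\notin\pl{\Psi As}\Rightarrow z\notin\pl{\Psi s}$\\
\bottomrule
\end{tabular}
\caption{The nested postulates in terms of requests, for $s=S_1\cdots S_n$ and $1\le n\le k$.}
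\label{fig:postulates}
\end{figure}

\begin{example}
Let $\Psi$ exclude three worlds $z<_\Psi y<_\Psi x$, and let $s=\{x,y\}\{y,z\}$. Under natural contraction, $s$ makes only $y$ plausible, since its second request is vacuous. If $\{x\}$ is applied beforehand, the first request of $s$ is vacuous instead, and the second makes $z$ plausible. So natural contraction violates \C{10}2.
\end{example}

\begin{proposition}[Insertion]\label{prop:ins}
Let $\div$ satisfy \C{10}k, and let the word $u$ avoid $z$.
\begin{enumerate}[(a)]
\item If $s$ is a nonempty word of length at most $k$ and $\Psi s$ excludes $z$, then $\Psi us$ excludes $z$.
\item If $\div$ is an iterated contraction operator and $k\ge2$, then $y<_\Psi z$ implies $y<_{\Psi u}z$, and $y<_{\Psi S}z$ implies $y<_{\Psi uS}z$ for every request $S$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (a), let $u=A_1\cdots A_r$. Apply \C{10}k to the state $\Psi A_1\cdots A_{i-1}$, the request $A_i$ and the word $s$, for $i=1,\dots,r$ in turn. For (b), use \eqref{eq:pair} and apply (a) with $s=\{y,z\}$ and with $s=S\{y,z\}$.
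\end{proof}

\section{Limits for the Nested Postulates}\label{sec:limits}

We begin with the depths that natural and moderate contraction attain. We then show that no operator attains more, provided that some state excludes enough worlds.

\subsection{Natural and Moderate Contraction}

\begin{proposition}\label{prop:nat}
Natural contraction satisfies \C8\infty, \C9\infty, \C{10}1 and \C{11}\infty.
\end{proposition}
\begin{proof}
Proposition~\ref{prop:rep} gives \C{10}1. Fix a state $\Psi$ with preorder $\le$, a request $A$ and a word $S_1\cdots S_n$. Put
\[
M=\min(A,\le),\qquad B_i=\pl{\Psi S_1\cdots S_i},\qquad B_i'=\pl{\Psi AS_1\cdots S_i}.
\]
Then $B_0'=B_0\cup M$. In both runs, the excluded worlds are always ordered by $\le$. Hence $S_i$ adds no plausible world if it is vacuous, and it adds $\min(S_i,\le)$ otherwise.
\begin{description}
\item[\normalfont\C8\infty] Suppose that every $S_i$ is disjoint from $A$. If $B'_{i-1}=B_{i-1}\cup M$, then $S_i$ is vacuous in both runs or in neither, so $B_i'=B_i\cup M$. Thus $B_n$ and $B_n'$ agree outside $A$.

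\item[\normalfont\C9\infty] Suppose that every $S_i$ is contained in $A$. Again $B_i'=B_i\cup M$ follows by induction. If $S_i$ misses $M$, it acts in the same way in both runs. If $S_i$ meets $M$, it is vacuous in the second run, and in the first run it adds at most $\min(S_i,\le)=S_i\cap M$. Since $M\cap S_1\subseteq\min(S_1,\le)\subseteq B_1\subseteq B_n$, the sets $B_n$ and $B_n'$ agree on $S_1$.

\item[\normalfont\C{11}\infty] We may assume $A\ne\emptyset$. Choose $x\in M$ and put $H=\{w\mid x<w\}$. We show by induction that $B_i\cap H=B_i'\cap H$. This holds for $i=0$. If $S_i$ is vacuous in both runs or in neither, it adds the same worlds in both. Otherwise $S_i$ contains a world on which $B_{i-1}$ and $B'_{i-1}$ differ. That world is outside $H$, so $\min(S_i,\le)$ is disjoint from $H$, and no world of $H$ is added in either run. Finally, $A\subseteq M\cup H$ and $M\subseteq B_n'$, so $B_n\cap A\subseteq B_n'$.\qedhere
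\end{description}
\end{proof}

\begin{proposition}\label{prop:mod}
Moderate contraction satisfies \C8\infty, \C91, \C{10}2 and \C{11}1.
\end{proposition}
\begin{proof}
Proposition~\ref{prop:rep} gives all postulates of depth one.
\begin{description}
\item[\normalfont\C8\infty] On $\Omega\setminus A$, the states $\Psi$ and $\Psi A$ have the same plausible worlds and the same preorder. By the definition of moderate contraction, this relation between two states is preserved when a request $S\subseteq\Omega\setminus A$ is applied to both.

\item[\normalfont\C{10}2] Let $z\notin A$, and let $\Psi ST$ exclude $z$. Then $\Psi S$ excludes $z$, and so does $\Psi AS$ by (C10). If $z\notin T$, we are done by (B1). Otherwise \eqref{eq:rep} gives $y\in T$ with $y<_{\Psi S}z$. It suffices to prove $y<_{\Psi AS}z$.

\textbf{Case 1:} $S$ contains both or neither of $y,z$. Then $y<_\Psi z$ by (CR8) or (CR9). As $z\notin A$, we get $y<_{\Psi A}z$ by (CR8) or (CR10). So $y<_{\Psi AS}z$ by (CR8) or (CR9).

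\textbf{Case 2:} $y\in S$ and $z\notin S$. As $\Psi AS$ excludes $z$, the definition of moderate contraction gives $y<_{\Psi AS}z$.

\textbf{Case 3:} $y\notin S$ and $z\in S$. Here $y<_{\Psi S}z$ requires $y\in\pl{\Psi S}\setminus S\subseteq\pl\Psi$. So $y$ is plausible in $\Psi AS$, while $z$ is not.\qedhere
\end{description}
\end{proof}

\subsection{Postulates of Depth Two}

The postulates \C92 and \C{11}2 have a common consequence, which limits how far a request can move a world.

\begin{proposition}\label{prop:pass}
Let $\div$ be an iterated contraction operator that satisfies \C92 or \C{11}2. If $x\le_\Psi y<_\Psi z$, then $x<_{\Psi\{y,z\}}z$.
\end{proposition}
\begin{proof}
Let $A=\{x,y,z\}$. Then $x$ is plausible in $\Psi A$, and $y<_{\Psi A}z$ by (CR9). So $\Psi A\{y,z\}$ excludes $z$, and $\{x,z\}$ is vacuous in this state. Hence $\Psi A\{y,z\}\{x,z\}$ excludes $z$. The last two requests contain $z$ and are subsets of $A$. Either postulate therefore shows that $\Psi\{y,z\}\{x,z\}$ excludes $z$. Now apply \eqref{eq:pair}.
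\end{proof}

In contrast, \C{10}2 forces worlds to move, even when a request is vacuous. The two demands conflict.

\begin{proposition}\label{prop:two}
Let $\div$ be an iterated contraction operator with a state that excludes at least six worlds. If $\div$ satisfies \C{10}2, then it satisfies neither \C92 nor \C{11}2.
\end{proposition}
\begin{proof}
Suppose otherwise. Name six distinct worlds excluded by $\Psi$ so that $a\le_\Psi b\le_\Psi c\le_\Psi d$ and $e\le_\Psi f$. Put
\[
\Psi'=\Psi\{d\}\{c,d\},\qquad \Phi=\Psi'\{f\}\{e,f\},\qquad \Phi'=\Phi\{b,c\}.
\]
Then $\pl{\Psi'}=\pl\Psi\cup\{d\}$ and $\pl\Phi=\pl\Psi\cup\{d,f\}$. We obtain four comparisons from Proposition~\ref{prop:ins}(b).
\begin{enumerate}
\item In $\Psi\{c,d\}$, the world $c$ is plausible and $b$ is excluded. Inserting $\{d\}$ gives $c<_{\Psi'}b$. As $\{f\}\{e,f\}$ avoids $b$, we get $c<_\Phi b$.
\item By (CR8), $e\le_{\Psi'}f$. So in $\Psi'\{e,f\}$, the world $e$ is plausible and $c$ is excluded. Inserting $\{f\}$ gives $e<_\Phi c$.
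\item In $\Psi\{b,c\}$, the world $b$ is plausible and $a$ is excluded. Inserting $\{d\}\{c,d\}\{f\}\{e,f\}$ gives $b<_{\Phi'}a$.
\item By (CR8), $a\le_\Phi b$. So in $\Phi\{a,b\}$, the world $a$ is plausible and $e$ is excluded. Inserting $\{b,c\}$ gives $a<_{\Phi'\{a,b\}}e$.
\end{enumerate}
By 1 and 2 we have $e<_\Phi c<_\Phi b$, so Proposition~\ref{prop:pass} yields $e<_{\Phi'}b$. With 3 we have $e<_{\Phi'}b<_{\Phi'}a$, so Proposition~\ref{prop:pass} yields $e<_{\Phi'\{a,b\}}a$. This contradicts 4.
\end{proof}

The next two propositions are not needed for the classification. They explain why natural and moderate contraction appear in it.

\begin{proposition}\label{prop:rigidnat}
Let $\div$ be an iterated contraction operator that satisfies \C{11}2. If $y<_\Psi z$ and $\Psi S$ excludes $z$, then $y<_{\Psi S}z$. In particular, if no two distinct worlds excluded by $\Psi$ are tied, then $\le_{\Psi S}$ arises from $\le_\Psi$ by natural contraction.
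\end{proposition}
\begin{proof}
For $z\notin S$, use (CR8) or (CR10). For $z\in S$, equation \eqref{eq:rep} gives $x\in S$ with $x<_\Psi z$. Let $A=\{y,z\}$ if $x\le_\Psi y$, and let $A=\{x,y,z\}$ otherwise. In both cases $y$ is plausible in $\Psi A$. Moreover $x<_{\Psi A}z$, by Proposition~\ref{prop:pass} in the first case and by (CR9) in the second. So $\Psi AS$ excludes $z$, and $\{y,z\}$ is vacuous in this state. By \C{11}2, the state $\Psi S\{y,z\}$ excludes $z$. Now apply \eqref{eq:pair}.
\end{proof}

\begin{proposition}\label{prop:rigidmod}
Let the states be all total preorders on $\Omega$, and let $\div$ be an iterated contraction operator with ${\le_\Psi}=\Psi$ that satisfies \C{10}2. If $\Bel\Psi$ and $\alpha$ each have at least two models, then $\Psi\div\alpha$ is the moderate contraction of $\Psi$ by $\alpha$.
\end{proposition}
\begin{proof}
Let $S=\Mod{\neg\alpha}$, represented by $\alpha$.

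\textbf{Part I:} Let $\Phi$ be any state that excludes $y\in S$ and $z\notin S$. We show $y\le_{\Phi S}z$. Choose $w\notin S$ with $w\ne z$. Let $\Phi_0$ have lowest layer $\{w\}$, followed by $y$ and $z$ ordered as in $\Phi$, followed by all other worlds. Then $y$ is plausible in $\Phi_0S$ and $z$ is not, so $y<_{\Phi_0S}z$.

Let $u$ list the singletons of all worlds other than $y$ and $z$. The states $\Phi u$ and $\Phi_0u$ both have lowest layer $\Omega\setminus\{y,z\}$, and they order $y,z$ alike by (CR8). So they are equal, and Proposition~\ref{prop:ins}(b) gives $y<_{\Phi uS}z$. If $z<_{\Phi S}y$ held, the same proposition would give $z<_{\Phi uS}y$, which is impossible.

\textbf{Part II:} Let $\Psi S$ exclude $y\in S$ and $z\notin S$. By \eqref{eq:rep}, (CR8) and (CR9), it remains only to show $y<_{\Psi S}z$. Choose $x\in\pl\Psi$, and obtain $\Phi$ from $\Psi$ by moving $x$ to a layer of its own. If $x\in S$, this layer is the highest. If $x\notin S$, it lies directly above the nonempty layer $\pl\Psi\setminus\{x\}$. By \eqref{eq:rep} and (CR8), $\Phi\{x\}=\Psi$.

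If $x\in S$, then (CR9) and Part I give $y<_{\Phi S}x\le_{\Phi S}z$. If $x\notin S$, then Part I and (CR8) give $y\le_{\Phi S}x<_{\Phi S}z$. In both cases, inserting $\{x\}$ yields $y<_{\Psi S}z$.
\end{proof}

\subsection{Postulates of Depth Three and Beyond}

At depth three, (C10) fails without help from the other iteration postulates. The argument does not use plausibility orders, and it allows the states to store arbitrary information.

Note first that (C1), (C2) and (C10) imply recovery. Indeed, the request $\Omega$ is vacuous in every state, so
\[
\pl{\Psi A}=\pl{\Psi A\Omega}\subseteq\pl{\Psi\Omega}\cup A=\pl\Psi\cup A.
\]
Thus (B1)--(B3) are available in the following proposition.

\begin{proposition}\label{prop:cycle}
Let $\div$ satisfy \textup{(C1)--(C3)} and \C{10}3. Then no state $\Psi$ excludes seven distinct worlds $a,b,c,d,e,f,g$ such that
\begin{enumerate}[(i)]\setlength{\itemsep}{0pt}
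\item $b$ is plausible in $\Psi\{b,c,d\}$,
\item $c$ is plausible in $\Psi\{c,e\}$, and
\item $a$ is plausible in $\Psi u\{a,b\}$ for every word $u$ that avoids $a$ and $b$.
\end{enumerate}
\end{proposition}
\begin{proof}
Suppose that such a state exists. Put $K=\pl\Psi$ and
\[
v=\{e\}\{c,e\},\qquad R=\{b,c,d\},\qquad S=\{f,g\},\qquad T=\{a,b\}.
\]
By (B3), one of $f,g$ is plausible in $\Psi v\{d\}RS$. The hypotheses are symmetric in $f$ and $g$, so we may assume that $f$ is. Define
\[
U=\{a,c,f\},\qquad \Theta=\Psi\,v\,\{d\}\,\{g\}\,R\,S\,T\,U.
\]
We show that $\Theta$ excludes all three members of $U$, which contradicts (B3). For each member, Table~\ref{tab:cycle} lists a shorter word that leaves it excluded. The missing requests are then inserted by Proposition~\ref{prop:ins}(a), always in front of at most three requests.

\textbf{The world $a$.} By (ii), $R$ is vacuous in $\Psi\{c,e\}$, so $\Psi\{c,e\}R$ excludes $b$ and $d$. Inserting $\{e\}$ shows that $\Psi vR$ excludes $b$ and $d$. By (B3), $c$ is therefore plausible in $\Psi vR$.

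By (i), $T$ is vacuous in $\Psi R$, so $\Psi RT$ excludes $a$. Inserting $v$ shows that $\Psi vRT$ excludes $a$. In this state $c$ is plausible, so $U$ is vacuous, and $\Psi vRTU$ excludes $a$. Now insert $\{d\}\{g\}$ in front of $RTU$, and then insert $S$ in front of $TU$. These requests do not contain $a$, so $\Theta$ excludes $a$.

\textbf{The world $c$.} We have $\pl{\Psi v\{d\}R}=K\cup\{d,e\}$, since $\{c,e\}$ and $R$ are vacuous when they are applied. Hence $\Psi v\{d\}RS$ excludes $c$. In this state $f$ is plausible, so $\Psi v\{d\}RSU$ excludes $c$ as well. Insert $\{g\}$ in front of $RSU$, and then insert $T$ in front of $U$. These requests do not contain $c$, so $\Theta$ excludes $c$.

\textbf{The world $f$.} We have $\pl{\Psi v\{d\}\{g\}S}=K\cup\{d,e,g\}$. Hence $\Psi v\{d\}\{g\}ST$ excludes $f$. In this state $a$ is plausible by (iii), because $v\{d\}\{g\}S$ avoids $a$ and $b$. So $\Psi v\{d\}\{g\}STU$ excludes $f$ as well. Insert $R$ in front of $STU$. As $f\notin R$, the state $\Theta$ excludes $f$.
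\end{proof}

\begin{table}[t]
\centering
\begin{tabular}{c|ccccccc|c}
\toprule
Excluded world & \multicolumn{7}{c|}{Word applied to $\Psi$} & $U$ is vacuous because of\\
\midrule
$a$ & $v$ & & & $R$ & & $T$ & $U$ & $c$\\
$c$ & $v$ & $\{d\}$ & & $R$ & $S$ & & $U$ & $f$\\
$f$ & $v$ & $\{d\}$ & $\{g\}$ & & $S$ & $T$ & $U$ & $a$\\
\bottomrule
\end{tabular}
\caption{The three subwords in the proof of Proposition~\ref{prop:cycle}. They prefer $c$ to $a$, $f$ to $c$ and $a$ to $f$, as in a Condorcet cycle.}
\label{tab:cycle}
\end{table}

The forbidden configuration can be reached from every state that excludes enough worlds.

\begin{theorem}[Impossibility at Depth Three]\label{thm:three}
An operator violates \C{10}3 in each of the following cases:
\begin{enumerate}[(a)]
\item It satisfies \textup{(C1)--(C3)}, and some state excludes at least eight worlds.
\item It satisfies \textup{(C1)--(C11)}, and some state excludes at least seven worlds.
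\end{enumerate}
\end{theorem}
\begin{proof}
Assume \C{10}3. In each case we contradict Proposition~\ref{prop:cycle}.

\textbf{Part (a):} Let $\Phi$ exclude at least eight worlds. By (B3), we can name two of them $a,h$ so that $a$ is plausible in $\Phi\{a,h\}$. Put $\Psi=\Phi\{h\}\{a,h\}$. Then $\pl\Psi=\pl\Phi\cup\{h\}$, so $\Psi$ excludes $a$ and a set $W$ of six further worlds.

Condition (iii) holds for every $b\in W$. Indeed, $\Phi\{a,h\}\{a,b\}$ excludes $b$, because its last request is vacuous. Inserting $\{h\}$ shows that $\Psi\{a,b\}$ excludes $b$. So does $\Psi u\{a,b\}$ for every $u$ that avoids $b$. By (B3), $a$ is plausible in that state.

Choose disjoint pairs $\{c_1,e_1\}$ and $\{c_2,e_2\}$ in $W$, named so that $c_i$ is plausible in $\Psi\{c_i,e_i\}$. Let $R$ consist of $c_1$, $c_2$ and a fifth world of $W$. By (B3), some $b\in R$ is plausible in $\Psi R$. Choose $i\in\{1,2\}$ with $c_i\ne b$, and put $c=c_i$ and $e=e_i$. Let $d$ be the third member of $R$, and let $f,g$ be the two members of $W\setminus(R\cup\{e\})$. Then (i) and (ii) hold as well.

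\textbf{Part (b):} Name seven worlds excluded by $\Psi$ so that $a\le_\Psi b\le_\Psi\dots\le_\Psi g$. Conditions (i) and (ii) follow from \eqref{eq:rep}. If $u$ avoids $a$ and $b$, then $a\le_{\Psi u}b$ by (CR8), and \eqref{eq:rep} gives (iii).
\end{proof}

None of (C1)--(C3) can be dropped from part (a), since any two of them are consistent with \C{10}\infty. The operator that never changes the state satisfies (C1) and (C2). The operator on belief sets with $\pl{\Psi A}=\pl\Psi\cup A$ satisfies (C1) and (C3). Both clearly satisfy \C{10}\infty. Lexicographic revision by $\neg\alpha$, with no change for $\alpha\equiv\top$, satisfies (C2) and (C3), and it satisfies \C{10}\infty\ by the formulas in Example~\ref{ex:lex}.

Under \C{10}\infty, inserting a singleton request could add at most one model to the final belief set. One might hope that some operator meets this bound approximately. For long words, however, the error can comprise almost all worlds.

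\begin{proposition}\label{prop:loss}
Let $\div$ satisfy \textup{(C1)--(C4)}, and let $\Psi$ exclude $m\ge1$ worlds. Then there are a state $\Phi$ reachable from $\Psi$, a world $x$ and a word $s$ such that $\pl{\Phi\{x\}s}=\Omega$, while $\pl{\Phi s}$ contains at most $2\lceil\sqrt m\,\rceil-1$ worlds outside $\pl\Psi$.
\end{proposition}
\begin{proof}
For a state $\Theta$ and a set $P\not\subseteq\pl\Theta$, build a word $t(\Theta,P)$ by repeatedly requesting the set of all currently excluded members of $P$, until none is left. By (B1) and (B3), this process terminates with plausible worlds $\pl\Theta\cup P$. Its requests form a decreasing chain of nonempty sets, so some world belongs to all of them.

Let $r=\lceil\sqrt m\,\rceil$. Partition the worlds excluded by $\Psi$ into $q\le r$ nonempty sets $P_1,\dots,P_q$ of size at most $r$. Start with $\Psi_0=\Psi$. For $j=1,\dots,q$, let $t_j=t(\Psi_{j-1},P_j)$, choose a world $x_j$ that belongs to all requests of $t_j$, and put $\Psi_j=\Psi_{j-1}\{x_j\}t_j$. After $\{x_j\}$, all requests of $t_j$ are vacuous, so $\pl{\Psi_j}=\pl\Psi\cup\{x_1,\dots,x_j\}$.

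If $\pl{\Psi_q}=\Omega$, let $t$ be the empty word and let $j=1$. Otherwise let $t=t(\Psi_q,\Omega)$, and choose $j$ so that some world of $P_j$ belongs to all requests of $t$. Put
\[
\Phi=\Psi_{j-1},\qquad x=x_j,\qquad s=t_j\,\{x_{j+1}\}\,t_{j+1}\cdots\{x_q\}\,t_q\,t.
\]
Then $\Phi\{x\}s=\Psi_qt$, in which every world is plausible. In the run $\Phi s$, the word $t_j$ makes all of $P_j$ plausible. Each later word $\{x_l\}t_l$ adds only $x_l$, and all requests of $t$ are vacuous. Hence $\pl{\Phi s}=\pl\Psi\cup P_j\cup\{x_1,\dots,x_q\}$. As $x_j\in P_j$, at most $r+q-1\le 2r-1$ worlds have been added.
\end{proof}

\subsection{Classification Theorem for Nested Contractionals}

We can now list all consistent combinations of depths.

\begin{theorem}[Classification]\label{thm:main}
Let $|\Sigma|\ge3$, and let $k_8,k_9,k_{10},k_{11}\in\{1,2,\dots\}\cup\{\infty\}$. The following are equivalent:
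\begin{enumerate}[(a)]
\item Some AGM contraction operator, with a state that excludes at least seven worlds, satisfies \C8{k_8}, \C9{k_9}, \C{10}{k_{10}} and \C{11}{k_{11}}.
\item Either $k_{10}=1$, or $k_{10}=2$ and $k_9=k_{11}=1$.
\item Natural contraction or moderate contraction satisfies all four of these postulates.
\end{enumerate}
In particular, the maximal tuples $(k_8,k_9,k_{10},k_{11})$ that satisfy \textup{(a)} are $(\infty,\infty,1,\infty)$ and $(\infty,1,2,1)$.
\end{theorem}
\begin{proof}
An operator as in (a) satisfies (C1)--(C11). Theorem~\ref{thm:three}(b) gives $k_{10}\le2$. If $k_{10}=2$, then Proposition~\ref{prop:two} gives $k_9=k_{11}=1$. So (a) implies (b). Propositions~\ref{prop:nat} and~\ref{prop:mod} show that (b) implies (c). Finally, a total preorder with a single lowest world excludes $2^{|\Sigma|}-1\ge7$ worlds, so (c) implies (a).
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

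For AGM contraction with a state that excludes at least seven worlds, depth one is the largest depth at which the four postulates of Sauerwald, Kern-Isberner and Beierle can hold together. When their depths may differ, there are exactly two maximal extensions, realised by natural and by moderate contraction. The obstacle is (C10), which no iterated contraction operator with such a state satisfies at depth three. Since lexicographic revision satisfies the Darwiche--Pearl postulates at every depth, the analogy between conditionals and contractionals does not survive nesting.

Our negative results use contractions by formulas that are no longer believed. Such inputs are covered by (C1)--(C11), and they arise whenever an earlier contraction has already removed the target of a later one. They are also essential. If (C10) is required only for words whose requests are non-vacuous in both runs, then natural contraction satisfies it at every depth, because each request adds the same worlds in both runs.

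We have not shown that the thresholds of seven and eight worlds are optimal. It also remains open whether the square root in Proposition~\ref{prop:loss} can be replaced by a smaller function, in particular for operators that satisfy (C8)--(C11).

\end{document}
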